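# Exact Power Laws for the Correlation Integrals of Distributions on Fractal Sets

Claude

*Autonomous unpublished manuscript*

Several estimators of the correlation dimension $\nu$ rest on the hypothesis that the correlation integral equals $cr^\nu$ for all small $r$. We ask in which dimensions this can hold for a distribution with a bounded density relative to an Ahlfors regular measure. For $\nu<1/2$ it fails in every metric: the intercept of the log-log plot oscillates on $[r,2r]$ by at least a constant times $r^{\nu/(1-2\nu)}$. Both the threshold and the exponent are sharp. After a bi-Lipschitz change of metric, every Ahlfors regular distribution on a uniformly disconnected compact space attains this rate if $\nu<1/2$, and follows an exact power law if $\nu\geqslant1/2$. We then turn to ordinary Euclidean distance and construct, for every noninteger $\nu>1$, an exactly scaling distribution in $\mathbb R^{\lceil\nu\rceil}$, the smallest possible ambient space. The Euclidean problem remains open for $1/2\leqslant\nu<1$.

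**KEY WORDS:** Correlation dimension; correlation integral; wandering intercept; lacunarity; Ahlfors regular measures; distance distributions.

## 1. INTRODUCTION

The correlation integral $C(r)$ of a distribution $m$ is the probability that two independent observations from $m$ lie within distance $r$ of each other. Since the work of Grassberger and Procaccia,[5] its scaling exponent $\nu$ has been a standard description of an attractor. Least squares slopes at fixed radii, and the likelihood estimator of Takens,[14] are designed for the case where $C(r)=cr^\nu$ for all small $r$. It was soon noticed that the gaps in a fractal set produce oscillations about this law,[2,13] and that these affect the estimators.[16] Cutler[3] described the phenomenon through the *wandering intercept*
$$\alpha(r)=\log\big(C(r)/r^\nu\big)\tag{1.1}$$
She proved that $\alpha(r)$ has no limit for the Cantor distribution, and suggested that inexact scaling is probably inherent in distributions on sets of Cantor type. This leads to our question: *in which dimensions does fractal geometry actually force the intercept to move?*

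For a ball about a fixed point of $\mathbb R^N$ the answer is classical. Marstrand[10] proved that if $m(B(x,r))/r^\nu$ has a positive finite limit on a set of positive measure, then $\nu$ is an integer. Averaging over $x$ can restore convergence. For nonlattice self-similar constructions, results of this kind come from renewal theory (see Lalley[8] and Lau and Wang[9]). Xi[17] has recently exhibited a self-similar measure of noninteger dimension for which $\alpha(r)$ converges, and related this property to eigenfunction asymptotics. These are statements about limits. We are not aware of an earlier Euclidean example on a regular set of noninteger dimension whose intercept is exactly constant, or of an earlier determination of how fast the intercept can converge.

A second related problem, posed by Aldous *et al.*[1] and treated for atomless laws by Thäle and Tuchel,[15] is to describe all possible laws of the distance between two independent points. There the space may be built to suit the law. Here it is either Euclidean or given in advance up to bi-Lipschitz equivalence, and its dimension must agree with the exponent.

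In Section 2 we show that among metric spaces the critical dimension is $1/2$. Below it Cutler's suggestion is correct, and the best possible rate of convergence of the intercept is $r^{\nu/(1-2\nu)}$. At and above it, every regular distribution of Cantor type scales exactly in some equivalent metric.

Section 3 deals with Euclidean distance, where the distances between different pairs of points cannot be adjusted separately. We obtain exact scaling for every noninteger $\nu>1$. The basic examples live on Cantor families of line segments in the plane. The density along the segments solves a nonlinear integral equation, for which the two main estimates are proved in the appendices.

## 2. THE CRITICAL DIMENSION IN A METRIC SPACE

Let $(\mathscr M,\rho)$ be a compact metric space and let $\nu>0$. We write $K$ and $c$ for positive constants which may change from line to line, and $\asymp$ for comparability up to such constants. A finite measure $m_*$ on $\mathscr M$ is (Ahlfors) *$\nu$-regular* if
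$$m_*(B(x,r))\asymp r^\nu\qquad(x\in\mathscr M,\ 0<r\leqslant1)$$
Adapting a term from ref. 3, we call a probability measure $m$ *semifractal of dimension $\nu$* if it has a bounded density with respect to such an $m_*$.

For such a measure $C(r)\asymp r^\nu$. The upper bound is immediate, and the lower bound follows by applying the Cauchy–Schwarz inequality to a partition into $O(r^{-\nu})$ sets of diameter at most $r$. By the differentiation theorem the pointwise dimension is also $\nu$ almost everywhere. Thus the exponent is the dimension of the distribution, and is not produced by a singularity in the density. We say that $m$ *scales exactly* if $\alpha(r)$ is constant for all sufficiently small $r$.

For $\nu<1/2$ set
$$\beta=\frac{\nu}{1-2\nu}\tag{2.1}$$

**Theorem 2.1.** Let $m$ be semifractal of dimension $\nu<1/2$. There is a $c>0$ such that, for every small $r$, the function $C$ is constant on some subinterval of $[r,2r]$ of length $cr^{1+\beta}$. Consequently the oscillation of $\alpha$ on $[r,2r]$ is at least a constant times $r^\beta$.

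*Proof.* Let $\varepsilon\leqslant r/2$ and choose a maximal $\varepsilon$-separated subset of $\mathscr M$. It has at most $K\varepsilon^{-\nu}$ points, and each has at most $K(r/\varepsilon)^\nu$ of them within distance $4r$. Hence every distance in $[r,2r]$ which occurs in $\mathscr M$ lies within $2\varepsilon$ of one of $Kr^\nu\varepsilon^{-2\nu}$ numbers.

The interval $[r,2r]$ contains at least $r/(2\varepsilon)$ nonoverlapping closed intervals of length $\varepsilon$, and the $2\varepsilon$-neighborhood of a number meets at most six of them. One of these intervals therefore contains no distance if $\varepsilon^{1-2\nu}<r^{1-\nu}/(12K)$. As $(1+\beta)(1-2\nu)=1-\nu$, this holds for $\varepsilon=cr^{1+\beta}$ with $c$ small. Across that interval $\alpha$ decreases by at least $\nu\log(1+\varepsilon/2r)$. ∎

The value $1/2$ is familiar from convolution squares of singular measures (see Körner[7]). We now show that the count above is the only obstruction, even to prescribing the whole intercept function.

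Two metrics will be called *equivalent* if their ratio is bounded above and below. Equivalent metrics give the same dimensions and the same Lipschitz maps. We say that $\mathscr M$ is of *Cantor type* (uniformly disconnected in the terminology of David and Semmes[4]) if $\rho$ is equivalent to an ultrametric.

**Remark.** As is well known, a space carrying a $\nu$-regular measure with $\nu<1$ is automatically of Cantor type. Suppose $x$ and $y$, at distance $r$, are joined by a chain with steps at most $\delta\leqslant r$. Then $B(x,2r)$ contains $cr/\delta$ disjoint balls of radius $\delta$, so $(r/\delta)^{1-\nu}\leqslant K$. The infimum of such $\delta$ is thus an ultrametric equivalent to $\rho$.

**Theorem 2.2.** Let $m$ be a $\nu$-regular probability measure on a space of Cantor type. Let $\alpha_*$ be a bounded $C^1$ function on $(0,1]$ with $\inf r\alpha_*'(r)>-\nu$. There is a metric $\rho'$, equivalent to $\rho$, in which the intercept satisfies, for all small $r$:

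(a) $\alpha(r)=\alpha_*(r)$ if $\nu\geqslant1/2$.

(b) $\alpha(r)=\alpha_*(r)+O(r^\beta)$ if $\nu<1/2$.

*Proof.* Take an equivalent ultrametric bounded by 1, and let $\mathscr P_n$ be the partition into its closed balls of radius $2^{-n}$. Each cell has mass comparable to $2^{-n\nu}$, and so does $S_n=\sum_{P\in\mathscr P_n}m(P)^2$. The *level* of a pair $x\neq y$ is the largest $n$ for which the two points share a cell of $\mathscr P_n$. The pairs of level $n$ have total $m\times m$-mass $S_n-S_{n+1}$.

For $k\geqslant n$, divide the pairs of level $n$ into *blocks of generation $k$*, according to the unordered pair of cells of $\mathscr P_k$ containing the two points. Such a block has mass at most $K2^{-2k\nu}$. Divide $[S_{n+1},S_n]$ into intervals whose lengths are the masses of the blocks of generation $n$. Subdivide these according to generation $n+1$, and continue.

In case (a), let $U(x,y)$ be the common point of the intervals assigned to $(x,y)$. Then $U$ is symmetric and is uniformly distributed on $[0,1]$. In case (b), stop at generation
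$$k_n=\left\lfloor\frac{n(1-\nu)-L}{1-2\nu}\right\rfloor$$
and let $U(x,y)$ be the left endpoint of the interval reached. Here $L$ is a large constant, and $k_n\geqslant n$ for large $n$.

Let $h$ be the inverse of the increasing function $C_*(r)=r^\nu e^{\alpha_*(r)}$. The hypotheses give $h(z)\asymp z^{1/\nu}$ and $h'(z)\leqslant Kz^{1/\nu-1}$. For a large $n_0$, put $\rho'=h(U)$ on pairs of level at least $n_0$, and $\rho'=h(S_{n_0})$ on all other pairs of distinct points. Then $\rho'\asymp\rho$.

We check the triangle inequality. Three distinct points can be labeled so that $(x,y)$ and $(x',y)$ have the same level $n$, while $(x,x')$ has level $k\geqslant n$. If $n<n_0$, two sides take the largest value of $\rho'$ and there is nothing to prove. Otherwise $(x,y)$ and $(x',y)$ belong to one block of generation $k$. Since $\rho'(x,x')\geqslant c2^{-k}$,
$$\frac{|\rho'(x,y)-\rho'(x',y)|}{\rho'(x,x')}\leqslant K2^{-n(1-\nu)+k(1-2\nu)}\tag{2.2}$$
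with $K$ independent of $L$ and $n_0$. In case (a) the right side is at most $K2^{-n\nu}$. In case (b) the left side vanishes if $k\geqslant k_n$, and the right side is at most $K2^{-L}$ if $k<k_n$.

For $L$ and $n_0$ large the left side of (2.2) is therefore at most 1, which gives two of the three inequalities. The third follows by permuting the points if $k=n$, and from $\rho'(x,x')\leqslant\rho'(x,y)$ if $k>n$.

For small $r$, the correlation integral of $\rho'$ is the probability that $U\leqslant C_*(r)$. In case (a) this equals $C_*(r)$. In case (b) the error is at most the length of one final interval at a level $n$ with $2^{-n}\asymp r$. That length is $O(2^{-2k_n\nu})=O(r^{\nu+\beta})$. ∎

**Corollary 2.3.** A $\nu$-regular distribution on a space of Cantor type scales exactly in some equivalent metric if and only if $\nu\geqslant1/2$.

**Example 2.1. Central Cantor Distributions.** For the uniform distribution on the central Cantor set with contraction ratio $\lambda$, the wandering can be removed by an equivalent metric precisely when $\lambda\geqslant1/4$. This includes the case $\lambda=1/3$ of Example 3.1 in ref. 3. For $\lambda=1/5$ the best possible error in the intercept has order $r^\beta$, where $\beta=\log2/\log(5/4)\approx3.11$.

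## 3. EXACT SCALING IN EUCLIDEAN SPACE

All distances in this section are Euclidean.

**Theorem 3.1.** For every noninteger $\nu>1$ there is a semifractal distribution of dimension $\nu$, on a compact subset of $\mathbb R^{\lceil\nu\rceil}$, which scales exactly.

**Remark.** No distribution in $\mathbb R^N$ scales exactly with $\nu=N$. Indeed, $C(r)=O(r^N)$ forces a density $f\in L^2$. The autocorrelation of $f$ is continuous with a strict maximum at the origin, so $C(r)/r^N$ is always less than its limit.

We will deduce Theorem 3.1 from a slightly more flexible planar result. By the *log-distance density* of a finite measure $\mu$ we mean the density of the image of $\mu\times\mu$ under $(x,y)\mapsto\log\|x-y\|$.

**Theorem 3.2.** Let $1<\nu<2$ and let $\varphi$ be real analytic near 0. There is a semifractal distribution of dimension $\nu$ in the plane whose log-distance density, for some $c>0$ and all sufficiently negative $u$, equals
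$$ce^{\nu u}\big(1+e^{2u}\varphi(e^u)\big)\tag{3.1}$$

The proof occupies Sections 3.1 and 3.2, throughout which $1<\nu<2$.

### 3.1. Fans

Let $\mathscr G$ denote the Gevrey class of functions satisfying $|f^{(j)}|\leqslant K^{j+1}j!^2$ for all $j$, uniformly on their domain. We use the standard facts[12] that $\mathscr G$ contains bump functions, is closed under products, and is locally preserved by composition with analytic functions. Fix $\zeta\in\mathscr G$ with $0\leqslant\zeta\leqslant1$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

Define $\lambda=e^{-L}$ by $2\lambda^{\nu-1}=1$. Let $\kappa$ be the uniform distribution on the central Cantor set of ratio $\lambda$ in $[0,\theta_0]$, where $\theta_0$ will be small. Let $\kappa_2$ be the law of the difference of two independent observations from $\kappa$. The *fan* $[W]$ with weight $W$ is the image of $W(t)\,dt\,\kappa(d\phi)$ under $(t,\phi)\mapsto e^{t+i\phi}$. We write $[W]^\omega$ for its rotation through the angle $\omega$.

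The fan with weight $e^{\nu t}$, restricted to a disk about the origin, is $\nu$-regular. A ball of radius $r$ about one of its points at distance $R\geqslant2r$ from the origin has mass comparable to $R^{\nu-1}r(r/R)^{\nu-1}=r^\nu$. The case $R<2r$ follows by comparison with disks about the origin. Thus a finite sum of fans, moved rigidly and normalized, is semifractal of dimension $\nu$ whenever the weights are nonnegative, are $O(e^{\nu t})$, and vanish for large $t$.

Two points with radial coordinates $t,t'$ and angular separation $\theta-\omega$ are at distance $e^{(t+t')/2}q$, where
$$v=t-t',\qquad q^2=2\cosh v-2\cos(\theta-\omega)$$
The log-distance between $[W]$ and $[W']^\omega$ therefore has density
$$D_\omega(W,W')(u)=\iint W\Big(u-\log q+\frac v2\Big)\,W'\Big(u-\log q-\frac v2\Big)\,dv\,\kappa_2(d\theta)\tag{3.2}$$

The cross sections of a fan run through a continuum of dilates of the Cantor set, and we will weight them so that their leading oscillations cancel. Averaging over a full period of dilations was used for Minkowski content by Kesseböhmer and Kombrink.[6]

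For $\nu\leqslant p<1+\nu/2$ we take $w_p(t)=e^{pt}\chi(t)$, where $\chi\in\mathscr G$ equals 1 for $t\leqslant1$, is positive for $t<3+L$, vanishes for $t\geqslant3+L$, and satisfies
$$\sum_{n\in\mathbb Z}e^{(2p-\nu)(t+nL)}\chi(t+nL)^2=\text{const}\tag{3.3}$$
To obtain $\chi$, let $\Pi(t)$ be the sum in (3.3) with $\zeta$ in place of $\chi$. Choose $\psi\in\mathscr G$ positive on $(1,3+L)$ and zero elsewhere, and set
$$\chi(t)^2=\zeta(t)^2+e^{-(2p-\nu)t}\psi(t)^2\,\frac{1+\max\Pi-\Pi(t)}{\sum_n\psi(t+nL)^2}$$
The right side is positive for $t<3+L$, and for $t>2$ it is $\psi^2$ times a positive function. Hence $\chi\in\mathscr G$. Using the same $\psi$ for each $p$ also makes $w_p/w_\nu$ bounded.

**Lemma 3.1.** For all sufficiently negative $u$,
$$D_0(w_p,w_p)(u)=c_pe^{\nu u}+A_pe^{2pu}+e^{(\nu+2)u}E_p(u)\tag{3.4}$$
where $c_p>0$ and $E_p\in\mathscr G$. If $\theta_0$ is small, then $A_\nu<0$.

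*Proof.* Self-similarity gives $\kappa_2=\sum_{n\geqslant0}2^{-n}\kappa^{(n)}$. Here $\kappa^{(0)}$ comes from pairs in different halves of the Cantor set, and $\kappa^{(n)}$ is its dilate by $\lambda^n$. Let $\kappa_2^*$ be the same sum over all $n\in\mathbb Z$, so that $\kappa_2^*-\kappa_2$ is nonnegative and vanishes near 0.

Put $q_0=(v^2+\theta^2)^{1/2}$, and note that $\log q-\log q_0=O(q_0^2)$ for $q_0\leqslant1$. The image $J$ of $dv\,\kappa_2^*(d\theta)$ under $q_0$ satisfies $J(\lambda S)=\lambda^\nu J(S)$. In particular $J((0,r])\asymp r^\nu$. Set
$$H=q^{-2p}\chi\Big(u-\log q+\frac v2\Big)\chi\Big(u-\log q-\frac v2\Big),\qquad H_0=q_0^{-2p}\chi(u-\log q_0)^2$$
Then $D_0(w_p,w_p)=e^{2pu}\iint H\,dv\,d\kappa_2$. The measure $q_0^{-\nu}dJ$ is invariant under dilation by $\lambda$, so (3.3) yields
$$e^{2pu}\iint H_0\,dv\,d\kappa_2^*=e^{\nu u}\int(e^u/q_0)^{2p-\nu}\chi(u-\log q_0)^2\,q_0^{-\nu}\,dJ=c_pe^{\nu u}$$

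Define
$$A_p=\iint(q^{-2p}-q_0^{-2p})\,dv\,d\kappa_2-\iint q_0^{-2p}\,dv\,d(\kappa_2^*-\kappa_2)\tag{3.5}$$
Both integrals converge because $\nu<2p<\nu+2$. For very negative $u$ the remainder in (3.4) is
$$e^{2pu}\iint\big[H-H_0-(q^{-2p}-q_0^{-2p})\big]\,dv\,d\kappa_2$$
Since $qe^{-|v|/2}\geqslant c\min(q_0,1)$, all the factors $\chi$ equal 1, and the integrand vanishes, unless $q_0\leqslant Ke^u$. In that region its $j$th derivative in $u$ is at most $K^{j+1}j!^2q_0^{2-2p}$. Here we use the estimate for $\log q-\log q_0$ and the fact that $\chi(x+v/2)\chi(x-v/2)$ is even in $v$. Integration against $J$ proves (3.4).

Now let $p=\nu$. By scaling, the second integral in (3.5) is a fixed positive multiple of $\theta_0^{1-2\nu}$. Choose $\eta$ with $\max(1,2\nu-2)<\eta<\nu$. The first integrand is bounded by $K\min(q_0^{2-2\nu},q_0^{-2\nu})\leqslant Kq_0^{-\eta}$, with $K$ independent of $\theta_0$. The first integral is thus $O(\theta_0^{1-\eta})$, and $A_\nu<0$ for small $\theta_0$. ∎

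If two fans of weight $w_\nu$ have disjoint angular supports, then small distances between them occur only near the origin, where the weights are pure powers. For very negative $u$, Eq. (3.2) then reduces to
$$D_\omega(w_\nu,w_\nu)(u)=A(\omega)e^{2\nu u},\qquad A(\omega)=\iint q^{-2\nu}\,dv\,d\kappa_2\tag{3.6}$$

**Lemma 3.2.** Let $\theta_0$ be small. For every real $A$, a nonnegative multiple of either $[w_\nu]$ or some $[w_\nu]+[w_\nu]^\omega$ has log-distance density $c'e^{\nu u}+Ae^{2\nu u}+e^{(\nu+2)u}E(u)$ for very negative $u$, with $c'\geqslant0$ and $E\in\mathscr G$.

*Proof.* Lemma 3.1 covers $A\leqslant0$. For $\omega=\theta_0+\varepsilon$, the angular separation is at most $2\varepsilon$ with probability at least $c\varepsilon^{2(\nu-1)}$. Hence $A(\omega)\geqslant c\varepsilon^{2(\nu-1)}\varepsilon^{1-2\nu}=c/\varepsilon$. The coefficient $2A_\nu+2A(\omega)$ of the double fan is therefore positive for small $\varepsilon$, which covers $A>0$. ∎

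### 3.2. Removing the Remaining Error

Fix $p$ with $\nu<p<1+\nu/2$, and put $\gamma=p-\nu$. Let $g$ be a small smooth function vanishing for $t\geqslant1-T$, where $T$ is large. Define $\tilde g=(1-2g-g^2)^{1/2}-1$, so that
$$(1+g)^2+(1+\tilde g)^2=2\tag{3.7}$$
Choose $\Lambda>\sup w_p/w_\nu$ and consider the four positive measures
$$[w_p(1+g)]+[w_\nu]^\pi,\qquad[w_p(1+\tilde g)],\qquad[\Lambda w_\nu-w_p]+[w_\nu]^\pi,\qquad[\Lambda w_\nu+w_p]$$
Add a fifth from Lemma 3.2, with $A=-(2\Lambda^2+2)A_\nu-2\Lambda A(\pi)$. Translate the five measures far apart and call their sum $\mu$. At small distances their log-distance densities simply add.

The terms $D_\pi(w_p,w_\nu)$ cancel between the first and third measures, and the terms $D_0(w_p,w_\nu)$ cancel between the third and fourth. The fifth measure cancels the multiples of $e^{2\nu u}$ arising from (3.4) and (3.6).

It remains to compute the terms containing $g$. For $u\leqslant-T$ these involve only points near the origin, where $\chi=1$. By (3.7), the vectors $V(t)=(1+g(t),1+\tilde g(t))$ satisfy $V(t)\cdot V(t')=2-\frac12\|V(t)-V(t')\|^2$. Pairs within the two perturbed fans therefore contribute
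$$2D_0(w_p,w_p)-e^{2pu}\big(Q(g)+Q(\tilde g)\big)$$
where
$$Q(g)(u)=\int\!\!\int_0^\infty\big(g(u+a)-g(u+a-v)\big)^2q^{-2p}\,dv\,\kappa_2(d\theta)\tag{3.8}$$
In this formula $q^2=2\cosh v-2\cos\theta$ and $a=v/2-\log q=-\log|1-e^{-v+i\theta}|>0$.

For the pairs between the opposite fans of the first measure, substitute $y=e^{-v}$ and $e^b=|1+ye^{i\theta}|$ in (3.2). This gives $D_\pi(w_pg,w_\nu)=e^{(p+\nu)u}(k*g)(u)$, where $k$ is supported on $b>0$ and
$$k(b)=e^{-(p+\nu)b}\int y^{\nu-1}\frac{\partial y}{\partial b}\,\kappa_2(d\theta),\qquad y=(e^{2b}-\sin^2\theta)^{1/2}-\cos\theta\tag{3.9}$$

Since $2p<\nu+2$, the log-distance density of $\mu$ for $u\leqslant-T$ can now be written
$$ce^{\nu u}\big(1+e^{2u}\varphi(e^u)\big)+2e^{(p+\nu)u}\,k*g+e^{2pu}\big(E-Q(g)-Q(\tilde g)\big)$$
Here $c>0$, the function $E$ belongs to $\mathscr G$ on a half-line $u\leqslant u_0\leqslant-1$, and none of $c,E,u_0$ depends on $g$ or $T$. We must therefore solve
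$$k*g=F_g\quad\text{on }(-\infty,-T],\qquad F_g=\tfrac12e^{\gamma u}\big(Q(g)+Q(\tilde g)-E\big)\tag{3.10}$$

Inverting $k$ costs $\nu$ derivatives, and the part of $Q$ coming from small $v$ does not supply them. However, that part evaluates $g$ only well to the right of $u$. We exploit this by letting the required regularity decrease slowly as $u\to-\infty$, a device borrowed from abstract Cauchy–Kowalewski theorems.[11]

Let $\tau(t)=1+1/(1+|t|)$ for $t\leqslant0$, and $\tau(t)=2$ for $t>0$. For a large $s$ define
$$M_j(t)=j!^s\,\tau(t)^{-j},\qquad\|g\|=\sup_{j,t}\frac{|g^{(j)}(t)|}{M_j(t)}$$
Leibniz's rule and $\sum_i\binom ji^{-1}\leqslant3$ give $\|fg\|\leqslant3\|f\|\,\|g\|$. The next two lemmas, proved in Appendices A and B, hold when $\theta_0$ is small and then $s$ is large.

**Lemma 3.3.** There is a function $\ell$ supported on $b>0$, with $|\ell(b)|\leqslant Kb^{1-\nu}$, having the following property. Suppose that
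$$|F^{(j)}(u)|\leqslant e^{\gamma u/2}(j+1)^{-sp}M_j(u)\qquad(j\geqslant0,\ u\leqslant u_0)\tag{3.11}$$
Then $G=\ell*(F+2F'+F'')$ satisfies $k*G=F$ and $|G^{(j)}(u)|\leqslant Ke^{\gamma u/2}M_j(u)$ for the same $j$ and $u$, with $K$ independent of $F$.

**Lemma 3.4.** There is a constant $K$ such that, whenever $\|g\|\leqslant1$,
$$|Q(g)^{(j)}(u)|\leqslant K|u|^{8s}(j+1)^{-sp}M_j(u)\qquad(j\geqslant0,\ u\leqslant-1)$$

*Proof of Theorem 3.2.* Let $\mathscr K$ be the set of $g$ with $\|g\|\leqslant1/100$ which vanish on $[1-T,\infty)$. It is convex, and compact in $C^\infty(\mathbb R)$ by the Arzelà–Ascoli theorem. The binomial series shows that $\|\tilde g\|\leqslant1$ for $g\in\mathscr K$.

By Lemma 3.4 and Leibniz's rule, $F_g$ satisfies (3.11) up to a constant independent of $g$ and $T$. The derivatives of $e^{\gamma u}$ cause no difficulty, since
$$\binom ji(j-i+1)^{-sp}M_{j-i}\leqslant\frac{2^i(i+1)^{sp}}{i!}\,(j+1)^{-sp}M_j$$
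Let $G_g$ be the function obtained from $F_g$ in Lemma 3.3, and set $\Gamma g(t)=\zeta(t+T+1)G_g(t)$. Then $\|\Gamma g\|\leqslant Ke^{-\gamma T/2}$, so $\Gamma$ maps $\mathscr K$ into itself when $T$ is large.

If $g_n\to g$ in $\mathscr K$, dominated convergence in (3.8) gives $F_{g_n}\to F_g$ pointwise. The uniform derivative bounds extend this to all derivatives, and a second use of dominated convergence gives $\Gamma g_n\to\Gamma g$. The Schauder–Tychonoff theorem now provides a fixed point $g$.

On $(-\infty,-T]$ we have $g=G_g$. Since $k$ is supported on the positive half-line, (3.10) follows. All the weights in $\mu$ are nonnegative, are $O(e^{\nu t})$, and vanish for large $t$. Normalizing $\mu$ completes the proof. ∎

**Remark.** Each weight is smooth and positive on $(-\infty,3+L)$. Replacing $t$ by cumulative mass, one fan after another, identifies the distribution with the product of Lebesgue measure on $[0,1]$ and $\kappa$. It is thus the natural invariant measure of a dissipative baker's map, written in piecewise smooth coordinates. These coordinates degenerate at the ends of the rays.

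### 3.3. Higher Dimensions

*Proof of Theorem 3.1.* Write $\nu=\nu_0+n$, with $1<\nu_0<2$ and $n\geqslant0$ an integer. For $x>0$ let $Y_z(x)=x^{z-1}/\Gamma(z)$, so that $Y_z*Y_{z'}=Y_{z+z'}$. Exact scaling means that the squared distance has density proportional to $Y_{\nu/2}$ near 0.

Let $m_1$ have the density $(1-|t|)_+$ on the line. For $0<x<1$ its squared distance has density
$$x^{-1/2}\big(\tfrac23-x+\tfrac12x^{3/2}\big)=c\,Y_{1/2}*(\delta_0+c_1Y_1+c_2Y_{3/2})$$
with real constants $c_1,c_2$. Expand $(1+c_1z^2+c_2z^3)^{-n}=1+\sum_{l\geqslant2}b_lz^l$. The coefficients grow at most exponentially, so
$$Y_{\nu_0/2}+\sum_{l\geqslant2}b_lY_{(\nu_0+l)/2}=Y_{\nu_0/2}(x)\big(1+x\varphi(\sqrt x)\big)$$
for an entire function $\varphi$. Theorem 3.2 gives a planar distribution $m_0$ whose squared distance has density proportional to this near 0.

Under the product $m_0\times m_1^n$ the squared distances in the factors are independent and add. Their sum therefore has density proportional to $Y_{\nu/2}$ near 0. The product is semifractal of dimension $\nu$ in $\mathbb R^{n+2}$. ∎

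## 4. CONCLUDING REMARKS

For the distributions of Theorem 3.1, the systematic error $d(\mathbf r)$ of ref. 3 vanishes for every vector of sufficiently small radii. With independent observations, the least squares slope at such fixed radii is a consistent estimator of $\nu$ itself. Moreover, for small $r_0$ and conditionally on $\|X-Y\|\leqslant r_0$, the variable $\log(r_0/\|X-Y\|)$ is exactly exponential with mean $1/\nu$, as Takens' likelihood requires. Yet by Marstrand's theorem the pointwise intercept fails to converge at almost every point. Its oscillations cancel exactly in the average, at every small radius. The examples are specially constructed and say nothing about typical attractors.

We have not settled the Euclidean problem for $1/2\leqslant\nu<1$, and we do not claim that the metrics of Theorem 2.2 come from a finite-dimensional norm. A rough count, which is not a proof, suggests why this range is different. At resolution $\varepsilon$ an exact law imposes about $\varepsilon^{-1}$ conditions. A general metric offers $\varepsilon^{-2\nu}$ adjustable distances, while a configuration in $\mathbb R^N$ offers only about $\varepsilon^{-\nu}$ parameters. We also do not know whether the densities in Theorem 3.1 can be bounded away from zero.

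## APPENDIX A. PROOF OF LEMMA 3.3

If $\theta$ is replaced by 0 in (3.9), the kernel becomes $k_0(b)=e^{-pb}(1-e^{-b})^{\nu-1}$, with Laplace transform
$$\hat k_0(z)=\frac{\Gamma(\nu)\Gamma(z+p)}{\Gamma(z+p+\nu)}$$
By Stirling's formula, $|\hat k_0(z)|\asymp(1+|z|)^{-\nu}$ on the sector $\Sigma=\{|\arg z|\leqslant2\pi/3\}$.

For $|\arg b|\leqslant\pi/4$ the quantity $|1+e^{-b}|$ is bounded below. Uniformly in this sector, therefore,
$$\frac{y}{e^b-1}=\frac{1+e^{-b}}{(1-e^{-2b}\sin^2\theta)^{1/2}+e^{-b}\cos\theta}=1+O(\theta^2),\qquad e^{-b}\frac{\partial y}{\partial b}=1+O(\theta^2)$$
Thus $k$ extends analytically to the sector, with $k=k_0(1+O(\theta_0^2))$. Also $|k_0(b)|\leqslant|b|^{\nu-1}e^{-p\operatorname{Re}b}$ there.

Rotating the Laplace integral to the ray $\arg b=-\frac38\arg z$ continues $\hat k$ to $\Sigma$ and gives
$$|\hat k(z)-\hat k_0(z)|\leqslant K\theta_0^2(1+|z|)^{-\nu}$$
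with $K$ independent of $\theta_0$. For small $\theta_0$ it follows that $\hat\ell(z)=(1+z)^{-2}/\hat k(z)$ is analytic on $\Sigma$ and is $O((1+|z|)^{\nu-2})$. Laplace inversion along the boundary of $\Sigma$ produces a function $\ell$ with
$$|\ell^{(n)}(b)|\leqslant K\int_0^\infty e^{-bx/2}x^{n+\nu-2}\,dx\leqslant K^{n+1}n!\,b^{1-\nu-n}\tag{A.1}$$
By construction $(k*\ell)(b)=be^{-b}$. Since $F$ and its derivatives decay exponentially at $-\infty$, we obtain $k*G=F$.

Take $s\geqslant\max(5,4/\gamma)$. Given $j$, put $\delta=(j+1)^{4-s}$ and write $\ell=\ell_0+\ell_1$, where $\ell_0(b)=\ell(b)\zeta(b/\delta)$.

For the contribution of $\ell_0$ to $G^{(j)}$ we leave all derivatives on $F$. We have $\int|\ell_0|\leqslant K\delta^{2-\nu}$. Also $M_j(u-b)\leqslant e^2M_j(u)$ for $0\leqslant b\leqslant2\delta$, because $\tau\geqslant1$ is 1-Lipschitz and $\delta\leqslant1/(j+1)$. By (3.11), this contribution is at most
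$$Ke^{\gamma u/2}\delta^{2-\nu}(j+1)^{s(2-p)}M_j(u)=Ke^{\gamma u/2}(j+1)^{4(2-\nu)-s\gamma}M_j(u)$$
The power of $j+1$ is negative, so this has the required form.

For the contribution of $\ell_1$ we move all derivatives onto the kernel. By (A.1), $\sup|\ell_1^{(n)}|\leqslant K^{n+1}n!^2\delta^{-n-1}$. Using $|F(u-b)|\leqslant e^{\gamma(u-b)/2}$, this contribution is at most
$$K^{j+1}(j+2)!^2\,\delta^{-j-3}e^{\gamma u/2}\leqslant K^{j+1}j!^{s-2}e^{\gamma u/2}$$
As $M_j\geqslant2^{-j}j!^s$, this is bounded by a constant times $e^{\gamma u/2}M_j(u)$. ∎

## APPENDIX B. PROOF OF LEMMA 3.4

Split the integral (3.8) by inserting the factors $\zeta(10v)$ and $1-\zeta(10v)$. All estimates below are uniform in $|\theta|\leqslant\theta_0$.

*Small $v$.* If $v\leqslant1/5$ and $\theta_0\leqslant1/10$, then $a-v\geqslant1$. Since $M_j$ is nonincreasing in $t$, the $i$th derivative of $g(u+a)-g(u+a-v)$ is at most $vM_{i+1}(u+1)$. The $j$th derivative of its square is then at most $3v^2M_{j+2}(u+1)$.

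For $u\leqslant-1$ we have $\tau(u)/\tau(u+1)\leqslant e^{-1/(4u^2)}$, and hence
$$M_{j+2}(u+1)\leqslant(j+2)^{2s}e^{-j/(4u^2)}M_j(u)\leqslant K|u|^{8s}(j+1)^{-2s}M_j(u)$$
The integral of $v^2q^{-2p}$ over this region is finite because $2p<\nu+2$. As $p<2$, this part satisfies the required bound.

*Remaining $v$.* Expanding the square gives products $f_1(u+a)f_2(u+a-v)$ with $f_1,f_2\in\{1,g,g^2\}$, so that $\|f_1\|,\|f_2\|\leqslant3$. For fixed $\theta$ we must estimate $\sum_i\binom jiI_i$, where
$$I_i=\int_0^\infty f_1^{(j-i)}(u+a)\,f_2^{(i)}(u+a-v)\,\big(1-\zeta(10v)\big)\,q^{-2p}\,dv$$
Since $a>0$ and $1\leqslant\tau\leqslant2$,
$$|I_i|\leqslant K2^i\binom ji^{-s}M_j(u)\tag{B.1}$$
This suffices for $j<10$. For $j\geqslant10$ we consider three ranges of $i$.

1. *The range $3\leqslant i\leqslant j/2$.* Here $\binom ji\geqslant2^i$. By (B.1) these terms contribute at most $Kj\binom j3^{2-s}M_j(u)\leqslant Kj^{-2s}M_j(u)$, provided $s\geqslant7$.

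2. *The range $i\leqslant2$.* With $y=e^{-v}$ we have
$$\frac{da}{dy}=\frac{\cos\theta-y}{|1-ye^{i\theta}|^2}\asymp1\quad\text{on }[0,e^{-1/10}],\qquad q^{-2p}\,|dv|=y^{p-1}e^{2pa}\,|dy|$$
Thus $y$ is a smooth function of $a$, with $y\asymp a$, and
$$I_i=\int_0^\infty f_1^{(j-i)}(u+a)\,\Phi(a)\,da$$
where $\Phi$ has bounded support and $|\Phi^{(n)}(a)|\leqslant Ka^{p-1-n}$ for $n\leqslant2$. Split $\Phi$ using $\zeta(j^sa)$. Estimate the part near 0 directly, and integrate the other part by parts twice. This gives
$$|I_i|\leqslant Kj^{-sp}M_{j-i}(u)+Kj^{s(2-p)}M_{j-i-2}(u)\leqslant Kj^{-sp}M_{j-i}(u)$$
Since $\binom jiM_{j-i}\leqslant4M_j$, these terms satisfy the required bound.

3. *The range $i>j/2$.* Use the variable $z=a-v$, which decreases with $v$ and is less than 3 on the support of the integrand. The law of cosines gives
$$e^a=e^z\cos\theta+(1-e^{2z}\sin^2\theta)^{1/2}$$
For small $\theta_0$, the function $a(z)$ is therefore analytic and bounded on $\{\operatorname{Re}z<4,\ |\operatorname{Im}z|<1\}$. As $q^{-2p}=e^{p(a+z)}$, we can write
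$$I_i=\int_{-\infty}^3f_2^{(i)}(u+z)\,f_1^{(j-i)}(u+a(z))\,\Psi(z)\,dz,\qquad|\Psi^{(n)}(z)|\leqslant K_0^{n+1}n!^2e^{pz}$$
where $\Psi$ vanishes near 3. Here and below, $K_0$ denotes a constant independent of $s$. Faà di Bruno's formula bounds the $n$th derivative of $f_1^{(j-i)}(u+a(z))$ by
$$K_0^{n+1}\max_{l\leqslant n}\frac{n!}{l!}\,(j-i+l)!^s\leqslant K_0^{n+1}(j-i+n)!^s$$
Integrating by parts $i-\lfloor j/2\rfloor$ times shares the derivatives equally between the two factors, and gives
$$|I_i|\leqslant K_0^j\,\lfloor j/2\rfloor!^s\,\lceil j/2\rceil!^s\leqslant K_0^j(j+1)^s2^{-sj}j!^s$$
These terms contribute at most $(4K_02^{-s})^j(j+1)^sM_j(u)$. If $2^s>8K_0$, this is at most $K(j+1)^{-sp}M_j(u)$.

Adding the three ranges and integrating over $\theta$ completes the proof. ∎
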